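# Joint Data and Semantics Lossy Compression of an Unknown Source: Minimax Second-Order Asymptotics and Universal Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Shi, Shao and Yuan found the dispersion of joint data and semantics lossy compression for a known source. This paper asks whether one code can attain it for all nearby sources, each held to its own distortion-rate level. We consider finite-alphabet memoryless sources in a smooth family whose parameter has nonsingular Fisher information in the data. We work at a point where the known-source dispersion is well defined and has a positive semantic part.

For parameter sets of size $k^{-1/2}$, where $k$ is the blocklength, we determine the minimax second-order term at every excess distortion probability. On balls, it equals the known-source term if and only if the semantic distortion-rate function is differentiable in the parameter. Otherwise, every code needs order $\sqrt k$ additional nats. For small fixed neighborhoods, we find a single-letter universal dispersion, which gives the second-order term as the excess distortion probability tends to zero.

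The penalty occurs for erased coin flips of unknown bias near $1/2$, although neither distortion constraint causes a penalty by itself. In this example, the ratio of the two dispersions can be arbitrarily large.

## I. Introduction

In joint data and semantics lossy compression (JDSLC), an encoder observes data $X^k$, and a decoder must reproduce both $X^k$ and a hidden sequence $S^k$. Yang, Shi, Shao and Yuan [1], [2] proved under regularity conditions that the smallest codebook with joint excess distortion probability $\epsilon$ satisfies

$$\log M^\star=kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+O(\log k).\tag{1}$$

Their encoder uses the joint law of $(S,X)$. A natural improvement would remove this requirement whenever the law can be estimated from the data. For a directly observed source, type covering does so at a cost of $O(\log k)$ nats.

We show that this improvement is impossible in general, and that it already fails in the example studied in [1]. The codebook can still be made universal. The difficulty is that the encoder needs the source law to rank the codewords. When several test channels are optimal, a perturbation of the law of size $k^{-1/2}$ can separate their costs by order $\sqrt k$ nats, and $k$ observations cannot reliably reveal its direction. For erased coin flips, imposing both distortion constraints creates such a tie.

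Subsection I-A reviews earlier work, and Subsection I-B summarizes the results.

### A. Related Works and Discussions

The JDSLC rate-distortion function is due to Liu, Zhang and Poor [3]. The dispersion of lossy compression was found in [4], [5], and that of hidden sources in [6]. Li and Li [7] recover the achievability of the dispersion in (1) within a general type-based framework. Tan [8] determines the third-order term for directly observed sources. These works take the source law as known. For universal lossless compression, Kosut and Sankar [9] show that an unknown law affects only the third-order term.

The closest earlier formulation is that of Weissman [10]. He considers families of noisy sources with source-dependent distortion thresholds and characterizes the error exponents that one code can attain simultaneously. Dembo and Weissman [11] study minimax distortion redundancy for noisy sources. We use source-dependent thresholds as in [10], but study a fixed excess distortion probability.

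Two ideas come from statistics. Nearly tied quantizers underlie the lower bound of Bartlett, Linder and Lugosi [12] for empirical quantizer design. Reduction to a Gaussian shift experiment is Le Cam's method [13]. It was applied to treatment choice by Hirano and Porter [14] and by Kitagawa, Lee and Qiu [15], who show that a nonlinear loss favors fractional decisions. Our encoder similarly interpolates between test channels.

### B. Contributions and Organization

Under assumptions (i)–(iv) of Section II, we prove the following.

- We find the exact minimax second-order term for parameter sets $\mathcal H/\sqrt k$ with $\mathcal H$ compact (Theorem 1). For balls, we characterize when it exceeds the term in (1) (Theorem 2).
- For small fixed neighborhoods, we show that the second-order coefficient is $\sqrt{\mathcal V_{\rm u}}\,Q^{-1}(\epsilon)+o(1)$ as $\epsilon\to0$, with a single-letter formula for $\mathcal V_{\rm u}$ (Theorem 3).
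- For erased coin flips, we compute $\mathcal V_{\rm u}$ in closed form. It exceeds $\tilde{\mathcal V}$ throughout the interior of the region $\mathcal D_4$ of [1], where both constraints are active (Theorem 4).

These are worst-case statements, and the worst parameter may depend on $k$. Section II gives the definitions, Section III the general results, and Section IV the example. Section V concludes, and the appendices contain the main proofs.

## II. Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $Q$ is the standard Gaussian tail function. We write $\pi(f)$ for the integral of $f$ with respect to a possibly signed measure $\pi$.

### A. JDSLC for a Family of Sources

Let $P_\theta$ be a law of $(S,X)$ on $\mathcal S\times\mathcal A$, for $\theta$ near $0\in\mathbb R^m$, with $X$-marginal $p_\theta$. A reproduction letter is $w=(z,y)\in\mathcal W=\hat{\mathcal S}\times\hat{\mathcal A}$. The distortion measures are $\mathsf d_s(s,z)$ and $\mathsf d_x(x,y)$, and

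$$\bar{\mathsf d}_\theta(x,z)\triangleq\mathbb E_\theta[\mathsf d_s(S,z)\mid X=x].$$

For a law $\pi$ of $(X,W)$, let $I(\pi)$ be its mutual information. The rate-distortion function of $P_0$ is

$$R(d_s,d_x)=\min\{I(\pi):\pi_X=p_0,\ \pi(\bar{\mathsf d}_0)\le d_s,\ \pi(\mathsf d_x)\le d_x\}.$$

Fix $(d_s,d_x)$ and write $R=R(d_s,d_x)$. Let $\Pi$ be the compact convex set of minimizers. We make the following assumptions throughout.

(i) *(Memoryless Setting):* The alphabets are finite, the source is i.i.d., and block distortions are averages of finite single-letter distortions.

(ii) *(Smooth Family):* The map $\theta\mapsto P_\theta$ is twice continuously differentiable, the support of $P_\theta$ does not depend on $\theta$, and $p_0>0$. The score $\ell(x)=\nabla_\theta\log p_\theta(x)|_{\theta=0}$ has nonsingular covariance. By a linear change of parameter, we take this covariance to be the identity.

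(iii) *(Active Semantic Constraint):* The function $R(\cdot,\cdot)$ is finite near $(d_s,d_x)$ and differentiable at that point, with gradient $-(\lambda_s,\lambda_x)$ and $\lambda_s>0$.

(iv) *(Well-Defined Dispersion):* The quantity

$$\sigma^2\triangleq\lambda_s^2\sum_{x,w}\pi(x,w)\,\mathrm{Var}_0[\mathsf d_s(S,z)\mid X=x]$$

is positive and is the same for all $\pi\in\Pi$.

Define

$$\mathcal F(p,\rho)\triangleq\{\pi:\pi_X=p,\ I(\pi)\le\rho,\ \pi(\mathsf d_x)\le d_x\},\qquad D_\theta(p,\rho)\triangleq\min_{\pi\in\mathcal F(p,\rho)}\pi(\bar{\mathsf d}_\theta).$$

The semantic distortion-rate level of $P_\theta$ is $d_s(\theta)\triangleq D_\theta(p_\theta,R)$. Holding each source to this level gives all sources the same first-order rate $R$.

**Definition 1.** For a parameter set $\Theta$, let $M^\star(k,\epsilon,\Theta)$ be the least $M$ for which there are random mappings $\mathcal A^k\to\{1,\dots,M\}\to\mathcal W^k$, not depending on $\theta$, such that

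$$\mathbb P_\theta\big[\mathsf d_s(S^k,Z^k)>d_s(\theta)\ \text{ or }\ \mathsf d_x(X^k,Y^k)>d_x\big]\le\epsilon\quad\text{for all }\theta\in\Theta.$$

For $\Theta=\{0\}$, this is the quantity in (1).

### B. Tilted Information and Universal Dispersion

By [1, Property 1], the tilted information $\jmath$ has mean $R$ and satisfies

$$\jmath(x)=\log\frac{\pi(x|w)}{p_0(x)}+\lambda_s(\bar{\mathsf d}_0(x,z)-d_s)+\lambda_x(\mathsf d_x(x,y)-d_x)\tag{2}$$

for $\pi\in\Pi$ and $\pi_W(w)>0$. With $\mathcal V=\mathrm{Var}_0[\jmath(X)]$, the dispersion in (1) is $\tilde{\mathcal V}=\mathcal V+\sigma^2$.

Split $\mathcal V$ into the part explained by the score and a remainder:

$$g\triangleq\mathbb E_0[\jmath(X)\ell(X)],\qquad\mathcal V_\perp\triangleq\mathcal V-|g|^2\ge0.$$

The sensitivities of the optimal test channels to $\theta$ form the compact convex set

$$\mathcal K\triangleq\{v(\pi):\pi\in\Pi\},\qquad v(\pi)\triangleq\lambda_s\,\pi\big(\nabla_\theta\bar{\mathsf d}_\theta|_{\theta=0}\big).$$

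Define the *universal dispersion* by

$$\mathcal V_{\rm u}\triangleq\mathcal V_\perp+\Gamma^2,\qquad\Gamma\triangleq\max_\xi\ \mathbb E\sqrt{\sigma^2+|g+\xi-\mathbb E\xi|^2},\tag{3}$$

where $\xi$ ranges over random vectors in $\mathcal K$. By Carathéodory's theorem, it suffices to consider $\xi$ with at most $m+2$ values, so the maximum is attained.

**Proposition 1.** *Let $\kappa$ be the radius of the smallest ball containing $\mathcal K$. Then*

$$\tilde{\mathcal V}\le\mathcal V_{\rm u}\le\tilde{\mathcal V}+\kappa^2.$$

*The first inequality is strict if and only if $\kappa>0$. The second is an equality if $g=0$.*

*Proof.* The function $u\mapsto\sqrt{\sigma^2+|u|^2}$ is strictly convex. Hence the expectation in (3) is at least $\sqrt{\sigma^2+|g|^2}$, with equality only for constant $\xi$. Its square is at most $\sigma^2+|g|^2+\mathbb E|\xi-\mathbb E\xi|^2\le\sigma^2+|g|^2+\kappa^2$. The center of the smallest ball is a convex combination of points of $\mathcal K$ on its boundary. This gives a $\xi$ with $|\xi-\mathbb E\xi|=\kappa$ almost surely, which attains the bound when $g=0$. ∎

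## III. Asymptotic Analysis

Let $\Delta\sim\mathcal N(0,I_m)$ and $U\sim\mathcal N(0,\mathcal V_\perp)$ be independent. For $h,v\in\mathbb R^m$ and $L\in\mathbb R$, put

$$\mathrm{reg}(h,v)\triangleq\langle h,v\rangle-\min_{v'\in\mathcal K}\langle h,v'\rangle,$$

$$e_L(h,v)\triangleq\exp\Big(\langle h,\Delta\rangle-\frac{|h|^2}2\Big)\,Q\Big(\frac{L-U-\langle g,\Delta-h\rangle-\mathrm{reg}(h,v)}{\sigma}\Big).\tag{4}$$

Here $\Delta$ represents the encoder's estimate of $h=\sqrt k\,\theta$, and $\mathrm{reg}(h,v)$ is the cost of choosing the wrong optimal test channel. For a finitely supported probability measure $\mu$ and a nonempty compact set $\mathcal H$, define

$$\mathcal E(\mu,L)\triangleq\mathbb E\Big[\min_{v\in\mathcal K}\sum_h\mu(h)\,e_L(h,v)\Big],\qquad\mathcal E_{\mathcal H}(L)\triangleq\sup_{\mu:\ \mu(\mathcal H)=1}\mathcal E(\mu,L).$$

**Theorem 1.** *(Minimax Second-Order Asymptotics): Assume (i)–(iv). For every nonempty compact $\mathcal H\subset\mathbb R^m$ and $0<\epsilon<1$, the equation $\mathcal E_{\mathcal H}(L)=\epsilon$ has a unique solution $L_{\mathcal H}(\epsilon)$, and*

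$$\log M^\star(k,\epsilon,\mathcal H/\sqrt k)=kR+\sqrt k\,L_{\mathcal H}(\epsilon)+o(\sqrt k).$$

*Proof.* See Appendix B. ∎

Let $e_L^0(h)$ denote (4) with the regret set to zero. The exponential factor shifts the mean of $\Delta$ to $h$, so

$$\mathbb E[e^0_L(h)]=Q\big(L/\sqrt{\tilde{\mathcal V}}\big).\tag{5}$$

In particular, $L_{\{h\}}(\epsilon)=\sqrt{\tilde{\mathcal V}}\,Q^{-1}(\epsilon)$ for every $h$. Each source in Theorem 1, if known, therefore has the second-order term of (1). Any excess is due to the unknown parameter.

**Theorem 2.** *(When Universality Is Free): Assume (i)–(iv). Let $\mathcal H$ be a closed ball of positive radius centered at $0$, and let $0<\epsilon<1$. If $\theta\mapsto d_s(\theta)$ is differentiable at $0$, then $L_{\mathcal H}(\epsilon)=\sqrt{\tilde{\mathcal V}}\,Q^{-1}(\epsilon)$. Otherwise,*

$$L_{\mathcal H}(\epsilon)>\sqrt{\tilde{\mathcal V}}\,Q^{-1}(\epsilon).$$

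*The strict inequality also holds for the set $\{h,-h\}$ whenever $\langle h,\cdot\rangle$ is not constant on $\mathcal K$.*

*Proof.* By Lemma 1(c) in Appendix A, $d_s(\cdot)$ is differentiable at $0$ exactly when $\mathcal K$ is a single point. In that case the regret vanishes, and (5) applies.

Otherwise, choose $h\in\mathcal H$ such that $\langle h,\cdot\rangle$ is not constant on $\mathcal K$, and let $\mu$ be uniform on $\{h,-h\}$. For every $v\in\mathcal K$, the two regrets are nonnegative and

$$\mathrm{reg}(h,v)+\mathrm{reg}(-h,v)=\max_{\mathcal K}\langle h,\cdot\rangle-\min_{\mathcal K}\langle h,\cdot\rangle>0.$$

The minimum defining $\mathcal E(\mu,L)$ is attained, so it strictly exceeds $\frac12(e_L^0(h)+e_L^0(-h))$ for every value of $(\Delta,U)$. By (5), $\mathcal E(\mu,L)>Q(L/\sqrt{\tilde{\mathcal V}})$ for all $L$. ∎

We next consider neighborhoods that do not shrink with $k$. Let $\Theta_r=\{\theta:|\theta|\le r\}$, and put

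$$\overline L(\epsilon)\triangleq\lim_{r\downarrow0}\ \limsup_{k\to\infty}\frac{\log M^\star(k,\epsilon,\Theta_r)-kR}{\sqrt k}.$$

Define $\underline L(\epsilon)$ in the same way with $\liminf$. The outer limits exist by monotonicity.

**Theorem 3.** *(Universal Dispersion): Assume (i)–(iv). As $\epsilon\downarrow0$, both $\underline L(\epsilon)$ and $\overline L(\epsilon)$ equal*

$$\sqrt{\mathcal V_{\rm u}}\,Q^{-1}(\epsilon)+o(1).$$

*Proof.* See Appendix C. ∎

The lower bounds in Theorems 2 and 3 also apply to every fixed parameter set that contains a neighborhood of $0$.

## IV. Case Study: Erased Coin Flips of Unknown Bias

Let $S$ be binary, let $X\in\{0,1,e\}$ be its observation through an erasure channel with known erasure rate $\delta$, and use Hamming distortions. Take

$$\mathbb P_\theta[S=1]=\frac12+\frac{\theta}{2\sqrt{1-\delta}}.$$

This scaling gives unit Fisher information, so (i) and (ii) hold. The source at $\theta=0$ is that of [1, Section V]. Write

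$$a=1-d_x,\qquad b=d_s-\delta/2,\qquad c=d_x-d_s+\delta/2,$$

so that $a+b+c=1$. We consider the open region

$$0<b<c<\delta<a,\qquad(\delta-c)(c-b)<(a-\delta)(a-b).\tag{6}$$

For $\delta<1/3$, the inequalities $0<b<c<\delta$ imply the others, and (6) is exactly the interior of $\mathcal D_4$ in [1].

**Theorem 4.** *In the region (6), assumptions (iii) and (iv) hold with $\lambda_s=\log(c/b)$, and*

$$\mathcal V_{\rm u}=\underbrace{\delta(1-\delta)\Big(\frac{\lambda_s}2+\log\frac{1-\delta}{2\delta}\Big)^2+\frac{\delta\lambda_s^2}4}_{\tilde{\mathcal V}}+\frac{\lambda_s^2(\delta-c)^2(1-2b)^2}{4(1-\delta)(a-b)^2}.\tag{7}$$

*Moreover, $L_{\{h,-h\}}(\epsilon)>\sqrt{\tilde{\mathcal V}}\,Q^{-1}(\epsilon)$ for all $h\ne0$ and $0<\epsilon<1$.*

*Proof.* We first find all optimal test channels. Put $\lambda_s=\log(c/b)$, $\lambda_x=\log(a/c)$, and

$$q_w(x)=a\exp\Big(-\lambda_s\bar{\mathsf d}_0(x,z)-\lambda_x\mathsf d_x(x,y)+\frac{\lambda_s}2\,1\{x=e\}\Big).$$

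In the order $x=0,1,e$,

$$q_{00}=(a,b,c),\quad q_{11}=(b,a,c),\quad q_{0e}=(c,b,a),\quad q_{1e}=(b,c,a).$$

The vectors $q_{01}$ and $q_{10}$ have total mass $1-(a-c)(c-b)/c<1$. Thus every feasible $\pi$ satisfies

$$H_\pi(X|W)\le-\mathbb E_\pi\log q_W(X)\le-\log a+\lambda_sb+\lambda_x(b+c)=H(a,b,c).$$

Equality holds exactly when $\pi$ uses only the four displayed letters and $\pi(\cdot|w)=q_w$. Both distortion constraints are then automatically tight.

Let $\omega_w$ be the weights of these letters, and put $\tau=\omega_{1e}-\omega_{0e}$. The condition $\pi_X=p_0$ becomes

$$\omega_{0e}+\omega_{1e}=\frac{\delta-c}{a-c},\qquad\omega_{11}-\omega_{00}=-\tau\,\frac{c-b}{a-b}.$$

By (6), the weights are nonnegative exactly when $|\tau|\le(\delta-c)/(a-c)$. Hence $\Pi$ is a segment, whose midpoint is the test channel given in [1]. Also, $R=H(p_0)-H(a,b,c)$ throughout (6), which verifies (iii) with the stated multipliers.

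Only erasures contribute to the conditional variance, so $\sigma^2=\delta\lambda_s^2/4$ on all of $\Pi$. By (2),

$$\jmath(x)=-\log p_0(x)+\frac{\lambda_s}2\,1\{x=e\}+\text{const}.$$

This gives the stated $\tilde{\mathcal V}$. It also gives $g=0$, because $\jmath(0)=\jmath(1)$, $\ell(0)=-\ell(1)$ and $\ell(e)=0$. Finally,

$$v(\pi)=\frac{\lambda_s\big(\pi[X=e,Z=0]-\pi[X=e,Z=1]\big)}{2\sqrt{1-\delta}}=-\frac{\lambda_s\,\tau}{2\sqrt{1-\delta}}\cdot\frac{(a-c)(1-2b)}{a-b}.$$

Thus $\mathcal K=[-\kappa,\kappa]$, where $\kappa^2>0$ is the last term of (7). Proposition 1 and Theorem 2 complete the proof. ∎

*Size of the penalty.* Fix $\delta$, let $b\to0$, and then let $c\to0$. By (7),

$$\frac{\mathcal V_{\rm u}}{\tilde{\mathcal V}}\to1+\frac{\delta}{(1-\delta)(2-\delta)}.$$

This limit is $1.3$ at $\delta=1/3$ and is unbounded as $\delta\to1$.

*Common thresholds.* By symmetry, $d_s(\theta)=d_s(-\theta)$. The last assertion of Theorem 4 therefore concerns two coins held to identical thresholds. The loss does not come from allowing the threshold to vary.

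*Both constraints are needed.* With only the semantic constraint, the same entropy argument forces the backward channels $(1-\delta-b,b,\delta)$ and $(b,1-\delta-b,\delta)$ for $z=0$ and $z=1$. Their weights must be equal, so $\mathcal K=\{0\}$, and Theorems 2 and 3 give no penalty. With only the data constraint, minimum-distortion encoding does not use the source law. By Lemma 2, one such code matches any other code up to $O(\log k)$ nats and $1/k$ in probability.

## V. Conclusion

Under (i)–(iv), the second-order term of [1] can be attained uniformly over balls of radius of order $k^{-1/2}$ exactly when the semantic distortion-rate function is differentiable in the parameter. Otherwise, universality costs order $\sqrt k$ nats and raises the dispersion to (3). For fixed neighborhoods, we have determined the second-order coefficient only up to a term that vanishes as $\epsilon\to0$. Its exact value at fixed $\epsilon$ remains open.

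## Appendix A: Auxiliary Results

**Lemma 1.**

(a) *We have $D_0(p_0,R)=d_s$, with set of minimizers $\Pi$. The function $D_\theta(p,\rho)$ is finite near $(0,p_0,R)$ and continuous at that point. Its minimizers approach $\Pi$ as $(\theta,p,\rho)\to(0,p_0,R)$.*

(b) *As $\theta\to0$ and $(p,\rho),(p',\rho')\to(p_0,R)$,*

$$\lambda_s\big[D_\theta(p',\rho')-D_\theta(p,\rho)\big]=(p'-p)(\jmath)-(\rho'-\rho)+o(|p'-p|+|\rho'-\rho|).$$

(c) *As $\theta\to0$, $\ \lambda_s(d_s(\theta)-d_s)=\min_{v\in\mathcal K}\langle\theta,g+v\rangle+o(|\theta|)$.*

(d) *Let $\eta=|p-p_0|+|\rho-R|\to0$. For each $\pi^\star\in\Pi$ there is $\pi\in\mathcal F(p,\rho)$ with $|\pi-\pi^\star|=o(1)$ and $\pi(\bar{\mathsf d}_0)=D_0(p,\rho)+o(\eta)$, uniformly in $\pi^\star$.*

*Proof.* (a) Convexity and $\lambda_s>0$ give $R(d',d_x)>R$ for $d'<d_s$. This proves the first sentence. Define

$$F_\theta(p,\zeta,d)=\min\{\pi(\bar{\mathsf d}_\theta):\pi_X=p,\ -H_\pi(X|W)\le\zeta,\ \pi(\mathsf d_x)\le d\}.$$

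Conditional entropy is concave in $\pi$, so $F_\theta$ is jointly convex. Moreover, $D_\theta(p,\rho)=F_\theta(p,\rho-H(p),d_x)$. Let $u_0=(p_0,R-H(p_0),d_x)$.

By (iii), $R(d',d'')<R$ for some $d'>d_s$ and $d''<d_x$. The corresponding test channel remains feasible near $u_0$. Hence all $F_\theta$ are finite on a common neighborhood of $u_0$, where they are continuous and converge uniformly to $F_0$. The remaining claims follow by compactness.

(b) We show that $F_0$ has a unique subgradient at $u_0$. Write a subgradient as $(\phi,-\beta,-\gamma)$, where $\phi$ is a function on $\mathcal A$ defined up to a constant. Since $F_0(p_0,R(d',d'')-H(p_0),d'')\le d'$, we have

$$d'\ge d_s-\beta\big(R(d',d'')-R\big)-\gamma(d''-d_x)$$

for $(d',d'')$ near $(d_s,d_x)$, with equality at that point. Differentiation gives $\beta=1/\lambda_s$ and $\gamma=\lambda_x/\lambda_s$.

Next apply the subgradient inequality at $(\pi_X,-H_\pi(X|W),\pi(\mathsf d_x))$ for an arbitrary $\pi$. It shows that each $\pi^\star\in\Pi$ minimizes

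$$\pi(\lambda_s\bar{\mathsf d}_0+\lambda_x\mathsf d_x-\lambda_s\phi)-H_\pi(X|W)$$

over all $\pi$. Therefore $\pi^\star(\cdot|w)\propto\exp(\lambda_s\phi-\lambda_s\bar{\mathsf d}_0-\lambda_x\mathsf d_x)$ whenever $\pi^\star_W(w)>0$. Comparison with (2) gives $\lambda_s\phi=\jmath+\log p_0$ up to a constant.

Thus $F_0$ is differentiable at $u_0$. If finite convex functions converge on an open set, their subgradients at points tending to a point of differentiability of the limit converge to its gradient [16, Theorem 24.5]. Bounding increments by subgradients at the two endpoints gives

$$F_\theta(u')-F_\theta(u)=\langle\nabla F_0(u_0),u'-u\rangle+o(|u'-u|).$$

Substituting $\zeta=\rho-H(p)$ cancels the term $\log p_0$ and proves (b).

(c) We have $\lambda_s\pi(\bar{\mathsf d}_\theta-\bar{\mathsf d}_0)=\langle\theta,v(\pi)\rangle+O(|\theta|^2)$ uniformly in $\pi$. It follows that

$$\lambda_s(D_\theta(p_0,R)-d_s)=\min_{v\in\mathcal K}\langle\theta,v\rangle+o(|\theta|).$$

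For the upper bound, use $\pi\in\Pi$. For the lower bound, note that a minimizer has $\pi(\bar{\mathsf d}_0)\ge d_s$ and approaches $\Pi$. Now apply (b) and $(p_\theta-p_0)(\jmath)=\langle g,\theta\rangle+o(|\theta|)$.

(d) If $\eta=0$, take $\pi=\pi^\star$. Otherwise, put $u=(p,\rho-H(p),d_x)$ and $\alpha=\sqrt\eta$. Let $\pi'$ attain $F_0(u_0+(u-u_0)/\alpha)$, and take $\pi=(1-\alpha)\pi^\star+\alpha\pi'$. Convexity gives $\pi\in\mathcal F(p,\rho)$. Differentiability gives

$$\pi(\bar{\mathsf d}_0)=d_s+\langle\nabla F_0(u_0),u-u_0\rangle+o(\eta)=F_0(u)+o(\eta).\qquad∎$$

The next lemma is standard type counting and covering [17]. From now on, $T$ is the type of $X^k$, and $\hat\pi$ is the joint type of $X^k$ and its codeword.

**Lemma 2.** *There is a constant $C_0$, depending only on the alphabets, such that the following hold for $k\ge2$.*

(a) *Every deterministic code of size $M$ satisfies $\mathbb P_\theta[kI(\hat\pi)>\log M+C_0\log k]\le1/k$.*

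(b) *For each $\rho\ge0$ there is a codebook with $\log M\le k\rho+C_0\log k$ and the following property. For every $x^k$ and $\pi\in\mathcal F(T,\rho)$, some codeword has $|\hat\pi-\pi|\le C_0/k$ and $\hat\pi(\mathsf d_x)\le\pi(\mathsf d_x)$.*

*Proof.* Let $J=(k+1)^{|\mathcal A||\mathcal W|}$, which bounds the number of joint types. A fixed codeword has joint type $\pi$ with $X^k$ with probability at most $e^{-kI(\pi)}$. A union bound proves (a).

For (b), round each $k\pi(x,w)$ down, and assign the remaining count of $x$ to a letter minimizing $\mathsf d_x(x,\cdot)$. The resulting type $\hat\pi$ has the required properties, and $I(\hat\pi)\le\rho+O(\log k/k)$. A word drawn i.i.d. from $\hat\pi_W$ has joint type $\hat\pi$ with a given word of type $T$ with probability at least $J^{-1}e^{-kI(\hat\pi)}$. By a union bound, some $O(kJe^{kI(\hat\pi)})$ words cover the whole type class. Take the union of these collections over all such joint types. ∎

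Finally, define

$$B_\theta(\pi)\triangleq\lambda_s\sqrt k\,\big(\pi(\bar{\mathsf d}_\theta)-d_s(\theta)\big).$$

Given $X^k$ and the codeword, $k\,\mathsf d_s(S^k,Z^k)$ is a sum of independent bounded variables with mean $k\hat\pi(\bar{\mathsf d}_\theta)$. Suppose that $k\to\infty$, $\theta\to0$ and $\mathrm{dist}(\hat\pi,\Pi)\to0$. By (iv), its variance is then $k(\sigma^2/\lambda_s^2+o(1))$. The Berry–Esseen theorem gives, uniformly in $\eta\in\mathbb R$,

$$\mathbb P_\theta\Big[\mathsf d_s(S^k,Z^k)>d_s(\theta)-\frac{\eta}{\lambda_s\sqrt k}\ \Big|\ X^k,W^k\Big]=Q\Big(\frac{-B_\theta(\hat\pi)-\eta}{\sigma}\Big)+o(1).\tag{8}$$

The rounding in Lemma 2(b) changes $B_\theta$ by only $O(k^{-1/2})$.

## Appendix B: Proof of Theorem 1

The function $\mathcal E(\mu,\cdot)$ is Lipschitz, uniformly in $\mu$. For $L<L'$ and $\mu$ supported in $\mathcal H$,

$$\mathcal E(\mu,L)-\mathcal E(\mu,L')\ge\mathbb E\Big[\min_{h\in\mathcal H,\,v\in\mathcal K}\big(e_L(h,v)-e_{L'}(h,v)\big)\Big]>0.$$

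Thus $\mathcal E_{\mathcal H}$ is continuous and strictly decreasing. The regret is bounded on $\mathcal H\times\mathcal K$, so (5) shows that its limits are $1$ and $0$. It therefore suffices to prove that the minimax excess distortion probability of codes with $\log M\le kR+L\sqrt k$ tends to $\mathcal E_{\mathcal H}(L)$.

### A. Local Expansions

Put

$$\Delta_k=\sqrt k\,T(\ell),\qquad U_k=\sqrt k\,(T(\jmath)-R)-\langle g,\Delta_k\rangle,\qquad\mathcal T_C=\{x^k:\sqrt k\,|T-p_0|\le C\}.$$

Under $P_0$, the vector $\sqrt k(T-p_0)$ has a Gaussian limit, and its linear image $(\Delta_k,U_k)$ converges in law to $(\Delta,U)$. Let $e_{L,k}$ denote (4) evaluated at $(\Delta_k,U_k)$.

The following estimates hold uniformly on $\mathcal T_C$, for $\theta=h/\sqrt k$ with $h\in\mathcal H$ and for $\rho_k=R+(L+o(1))/\sqrt k$:

$$\log\frac{p_\theta^k(x^k)}{p_0^k(x^k)}=\langle h,\Delta_k\rangle-\frac{|h|^2}2+o(1),\tag{9}$$

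$$\min_{\pi\in\mathcal F(T,\rho_k)}B_0(\pi)=U_k+\langle g,\Delta_k\rangle-L+o(1),\tag{10}$$

$$B_\theta(\pi)=B_0(\pi)-\langle g,h\rangle+\mathrm{reg}(h,v(\pi))+o(1)\quad\text{uniformly in }\pi.\tag{11}$$

They follow from Taylor's theorem, Lemma 1(b) and Lemma 1(c), respectively.

### B. Converse

Fix a finitely supported $\mu$ on $\mathcal H$. The worst-case excess distortion probability is at least its $\mu$-average. A random code is a mixture of deterministic codes, so it suffices to bound this average for deterministic codes.

Let $\rho_k=R+L/\sqrt k+C_0\log k/k$. We claim that, uniformly over $x^k\in\mathcal T_C$ with $I(\hat\pi)\le\rho_k$,

$$\sum_h\mu(h)\frac{p^k_{h/\sqrt k}(x^k)}{p_0^k(x^k)}\,\mathbb P_{h/\sqrt k}[\text{excess}\mid x^k]\ \ge\ \min_{v\in\mathcal K}\sum_h\mu(h)e_{L,k}(h,v)-o(1).\tag{12}$$

By compactness, it suffices to check this along sequences for which $\hat\pi\to\pi$ and the data constraint is either always violated or always met.

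- If it is violated, every conditional probability equals one, and (9) gives (12).
- If it is met and $\pi(\bar{\mathsf d}_0)>d_s$, these probabilities tend to one by Chebyshev's inequality.
- Otherwise, $\pi\in\Pi$ and $\hat\pi\in\mathcal F(T,\rho_k)$. Then (8)–(11) give (12), using the same point $v=v(\pi)$ for every $h$.

Take the expectation of (12) under $P_0$. Its right side is bounded on $\mathcal T_C$, so Lemma 2(a) removes the restriction on $I(\hat\pi)$ at a cost of $o(1)$. Letting $k\to\infty$ and then $C\to\infty$ gives the lower bound $\mathcal E(\mu,L)$. Now take the supremum over $\mu$.

### C. Achievability

Use the codebook of Lemma 2(b) with

$$\rho_k=R+L/\sqrt k-C_0\log k/k.\tag{13}$$

Fix $\eta>0$ and a finite set $\mathcal H_0\subset\mathcal H$. For $h\in\mathcal H_0$, lower the semantic threshold by $\eta/(\lambda_s\sqrt k)$.

Given a prior $\mu$ on $\mathcal H_0$ and $x^k\in\mathcal T_C$, choose $\pi^\star\in\Pi$ to minimize $\sum_h\mu(h)e_{L-\eta,k}(h,v(\pi^\star))$. Lemmas 1(d) and 2(b) supply a codeword that meets the data constraint, has $\hat\pi=\pi^\star+o(1)$, and attains the minimum in (10) up to $o(1)$.

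The probability of leaving $\mathcal T_C$ is $O(C^{-2})$ under each $P_{h/\sqrt k}$. By (8)–(11), letting $k\to\infty$ and then $C\to\infty$, the least $\mu$-average excess probability for this codebook has limit superior at most $\mathcal E(\mu,L-\eta)$.

This least average is Lipschitz in $\mu$, uniformly in $k$, and the priors on $\mathcal H_0$ form a compact set. Its maximum over $\mu$ is therefore at most $\mathcal E_{\mathcal H}(L-\eta)+o(1)$. There are finitely many deterministic encoders for the codebook. By von Neumann's minimax theorem, one random encoder attains this bound for all $h\in\mathcal H_0$.

It remains to cover $\mathcal H$. By (ii), the relative entropy between $P_\theta$ and $P_{\theta'}$ is $O(|\theta-\theta'|^2)$. Using Pinsker's inequality and Lemma 1(c), choose $\mathcal H_0$ so fine that, for all large $k$, every $h\in\mathcal H$ has an $h'\in\mathcal H_0$ with

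$$\big\|P^k_{h/\sqrt k}-P^k_{h'/\sqrt k}\big\|_{\rm TV}\le\eta,\qquad d_s(h/\sqrt k)\ge d_s(h'/\sqrt k)-\frac{\eta}{\lambda_s\sqrt k}.$$

The worst-case excess probability over $\mathcal H$ is then at most $\mathcal E_{\mathcal H}(L-\eta)+\eta+o(1)$. Let $\eta\downarrow0$. ∎

## Appendix C: Proof of Theorem 3

### A. Converse

Let a maximizer in (3) take finitely many values $v_i$ with probabilities $\mu_i>0$. Put

$$\bar v=\sum_i\mu_iv_i,\qquad a_i=g+v_i-\bar v,\qquad s_i=\sqrt{\sigma^2+|a_i|^2},$$

so that $\sum_i\mu_is_i=\Gamma$. For $L\ge1$, define

$$t=\frac{L\Gamma}{\mathcal V_{\rm u}},\qquad n_i=\frac{t\,a_i}{s_i},\qquad\bar n=\sum_i\mu_in_i,\qquad h_i=\bar n-n_i.$$

Let $\mu$ put mass $\mu_i$ at $h_i$. Since $\sum_i\mu_ih_i=0$, every $v\in\mathcal K$ satisfies

$$\sum_i\mu_i\,\mathrm{reg}(h_i,v)\ge\sum_i\mu_i\langle h_i,v-v_i\rangle=\sum_i\mu_i\langle h_i,\bar v-v_i\rangle=\sum_i\mu_i\langle n_i,v_i-\bar v\rangle.$$

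Consequently,

$$\sum_i\mu_i\Big[\langle g,n_i\rangle+\mathrm{reg}(h_i,v)+\frac{t\sigma^2}{s_i}\Big]\ge\sum_i\mu_i\frac{t(|a_i|^2+\sigma^2)}{s_i}=t\Gamma.$$

For each $v$, some bracket is therefore at least $t\Gamma$.

Suppose that $|\Delta-\bar n|\le1/L$ and $U\ge L-t\Gamma=L\mathcal V_\perp/\mathcal V_{\rm u}$. For the index $i$ just found, the argument of $Q$ in $e_L(h_i,v)$ is at most $t\sigma/s_i+|g|/(\sigma L)$. Also, $|\Delta-h_i|\le t|a_i|/s_i+1/L$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Multiplying the exponential factor in (4) by $\varphi(\Delta)$ gives $\varphi(\Delta-h)$. Use $t=O(L)$ and the bound $Q(x)\ge c_0(1+x)^{-1}e^{-x^2/2}$ for $x\ge0$. On the event above, we obtain

$$\varphi(\Delta)\min_{v\in\mathcal K}\sum_i\mu_ie_L(h_i,v)\ge c_1L^{-1}e^{-t^2/2}.$$

Here and below, the constants $c_j>0$ do not depend on $L$. The ball for $\Delta$ has volume $c_2L^{-m}$. The condition on $U$ has probability at least $c_3L^{-1}\exp(-L^2\mathcal V_\perp/(2\mathcal V_{\rm u}^2))$, also when $\mathcal V_\perp=0$. Integration yields

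$$\mathcal E(\mu,L)\ge c_4L^{-m-2}\exp\Big(-\frac{L^2}{2\mathcal V_{\rm u}}\Big).\tag{14}$$

Every $\Theta_r$ contains the points $h_i/\sqrt k$ for large $k$. By Theorem 1, $\underline L(\epsilon)\ge L$ whenever the right side of (14) is at least $\epsilon$.

### B. Achievability

Fix $L$ and any sequence $r_k\to0$. We construct codes with $\log M\le kR+L\sqrt k$ such that

$$\limsup_{k\to\infty}\ \sup_{|\theta|\le r_k}\mathbb P_\theta[\text{excess}]\le\mathbb P\big[\sqrt{\mathcal V_{\rm u}}\,\chi_{m+2}\ge L\big],\tag{15}$$

where $\chi_{m+2}$ is the norm of a standard Gaussian vector in $\mathbb R^{m+2}$. Since $r_k$ is arbitrary, a diagonal argument then gives $\overline L(\epsilon)\le L$ whenever the right side of (15) is less than $\epsilon$.

*The encoder.* Use the codebook with rate parameter (13). The map $\psi(\theta)=p_\theta(\ell)$ has $\psi(0)=0$ and Jacobian $I_m$ at $0$. For $T$ in a small fixed neighborhood of $p_0$, the encoder computes

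$$\hat\theta=\psi^{-1}(T(\ell)),\qquad\hat U=\sqrt k\,(T-p_{\hat\theta})(\jmath),\qquad t=\frac{(L-\hat U)^+}{\Gamma}.$$

Outside this neighborhood, it acts arbitrarily.

Let $\mathcal G\subset\mathcal F(T,\rho_k)$ be the closed convex hull of all minimizers defining $D_\theta(T,\rho_k)$, for $|\theta|\le r_k$. By Lemma 1(a) and convexity of $\Pi$, all of $\mathcal G$ lies within $o(1)$ of $\Pi$ as $k\to\infty$ and $T\to p_0$. Define

$$\Phi(\pi,\pi')=\lambda_s\sqrt k\,(\pi-\pi')(\bar{\mathsf d}_{\hat\theta})+t\sqrt{\sigma^2+|g+v(\pi')-v(\pi)|^2}.$$

The encoder chooses $\pi\in\mathcal G$ to minimize $\max_{\pi'\in\mathcal G}\Phi(\pi,\pi')$, and sends the codeword supplied by Lemma 2(b). This codeword meets the data constraint.

The function $\Phi$ is continuous and is convex in $\pi$. Apply the minimax theorem, with $\nu$ ranging over laws of $\pi'$ on $\mathcal G$:

$$\min_\pi\max_{\pi'}\Phi(\pi,\pi')=\max_\nu\min_\pi\mathbb E_\nu\Phi(\pi,\pi')\le\max_\nu\mathbb E_\nu\Phi(\mathbb E_\nu\pi',\pi')\le t(\Gamma+o(1)).\tag{16}$$

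In the last step, the linear term has mean zero. The square-root term is bounded by (3), because $v(\pi')$ is within $o(1)$ of $\mathcal K$.

*The excess probability.* Take any sequence $\theta=\theta_k$ with $|\theta_k|\le r_k$, and put $N_k=\sqrt k(\hat\theta-\theta)$. Under $P_\theta$, Taylor's theorem gives

$$N_k=\sqrt k\,(T-p_\theta)(\ell)+o_P(1),\qquad\hat U=\sqrt k\,(T-p_\theta)(\jmath)-\langle g,N_k\rangle+o_P(1).$$

By the central limit theorem for bounded triangular arrays, $(N_k,\hat U)$ converges in law to $(\Delta,U)$.

Let $\pi'\in\mathcal G$ attain $D_\theta(T,\rho_k)$ for the true $\theta$. Lemma 1(b) and Taylor's theorem give

$$B_\theta(\pi')=\hat U+\langle g,N_k\rangle-L+o_P(1),$$

$$B_\theta(\pi)-B_\theta(\pi')=\lambda_s\sqrt k\,(\pi-\pi')(\bar{\mathsf d}_{\hat\theta})+\langle v(\pi')-v(\pi),N_k\rangle+o_P(1).$$

Put $A=g+v(\pi')-v(\pi)$. On the event $\hat U<L$, we have $t\Gamma=L-\hat U$. Adding the last two equations and using (16) gives

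$$B_\theta(\pi)\le\langle A,N_k\rangle-t\sqrt{\sigma^2+|A|^2}+o_P(1).$$

Let $G$ be an independent standard Gaussian variable. By (8), the conditional excess probability on this event is at most

$$\mathbb P\Big[\sigma G+\langle A,N_k\rangle>t\sqrt{\sigma^2+|A|^2}\ \Big|\ X^k\Big]+o_P(1).$$

By the Cauchy–Schwarz inequality, the event in this probability implies $\sqrt{G^2+|N_k|^2}>t$. Counting $\hat U\ge L$ as a failure, we obtain

$$\limsup_{k\to\infty}\mathbb P_{\theta_k}[\text{excess}]\le\mathbb P\Big[U+\Gamma\sqrt{G^2+|\Delta|^2}\ge L\Big].$$

A second application of Cauchy–Schwarz, with $\mathcal V_{\rm u}=\mathcal V_\perp+\Gamma^2$, proves (15).

Finally, $\mathbb P[\chi_{m+2}\ge x]=O(x^me^{-x^2/2})$. Together, (14) and (15) show that both $\underline L(\epsilon)/\sqrt{\mathcal V_{\rm u}}$ and $\overline L(\epsilon)/\sqrt{\mathcal V_{\rm u}}$ equal

$$\sqrt{2\log(1/\epsilon)+O(\log\log(1/\epsilon))}=Q^{-1}(\epsilon)+o(1).\qquad∎$$
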